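# A Secant Equation Can Replace Summability in the Variable Metric Semi-Proximal ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Yamashita proved that the variable metric semi-proximal ADMM converges when the growth of its proximal matrices is summable. To meet this condition, they stop their BFGS or limited memory BFGS (L-BFGS) updates after finitely many iterations. We show that their matrices may be perturbed by positive semidefinite matrices that neither vanish nor converge. Each perturbation must annihilate the previous step and be at most $\theta$ times the curvature matrix of the subproblem. In finite dimension, if a KKT point exists, the whole sequence converges for $\theta<1/26$. If the first objective function is quadratic and the unperturbed matrix is constant, then $\theta<1/2$ suffices, and $1/2$ cannot be increased. Hence ADMM with L-BFGS converges for any memory, with updates at every iteration, if $\frac23\bar M^{-1}\prec H_0\preceq\bar M^{-1}$, where $\bar M$ is the Hessian being approximated. Some such restriction is needed: with memory one and $H_0=\kappa^{-1}\bar M^{-1}$, the method can diverge for every $\kappa>2$.

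**Keywords:** alternating direction method, variable metric, secant equation, limited memory BFGS, global convergence, convex optimization.

## 1 Introduction

We study the problem

$$
\text{minimize } f(x)+g(y)\quad\text{subject to } Ax+By=b,\quad x\in\mathbb R^{n_1},\ y\in\mathbb R^{n_2},\tag{1.1}
$$

where $f$ and $g$ are closed proper convex functions and $b\in\mathbb R^m$. For $\beta>0$, its augmented Lagrangian is

$$
L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .
$$

The variable metric semi-proximal ADMM (VMSP-ADMM) is the iteration

$$
\begin{aligned}
x^{k+1}&=\arg\min_x\ L_\beta(x,y^k,\lambda^k)+\tfrac12\|x-x^k\|_{T_k}^2,\\
y^{k+1}&=\arg\min_y\ L_\beta(x^{k+1},y,\lambda^k)+\tfrac12\|y-y^k\|_S^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b),
\end{aligned}\tag{1.2}
$$

with $T_k,S\succeq0$. Without proximal terms it is the ADMM of Gabay and Mercier [8] and Glowinski and Marrocco [9]. Fazel et al. [7] treated constant semidefinite terms, and He et al. [14] allowed positive definite terms to vary. The convergence theorem of Gu and Yamashita [11, Theorem 3.6] assumes

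$$
T\preceq T_{k+1}\preceq(1+\gamma_k)T_k,\qquad T\succeq0,\quad\gamma_k\ge0,\quad\sum_k\gamma_k<\infty.\tag{1.3}
$$

Monotonicity or summability of this kind also underlies [2, 10, 13], the quasi-Fejér theory of Combettes and Vũ [3], and recent work on learned metrics [18].

Gu and Yamashita generate $T_k$ by BFGS or L-BFGS and apply (1.2) to two problems:

$$
\text{Problem 1: }\ \min_x\sum_if_i(A_ix),\qquad
\text{Problem 2: }\ \min\Big\{\sum_if_i(x_i):\sum_iA_ix_i=b\Big\}.
$$

They cannot verify (1.3) for the pure updates. Their convergent variants therefore stop updating [11], or damp the updates by summable factors [12, 13].

We use a different property of these matrices: they satisfy a secant equation. The varying part of the proximal term then acts only on $x^{k+1}-2x^k+x^{k-1}$. It resembles the inertial term of Alvarez and Attouch [1], except that its coefficient is a matrix that can change abruptly.

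Our contributions are the following.

1. We prove convergence to a KKT point, when one exists, for $T_k=P_k+E_k$. Here $\{P_k\}$ has bounded variation, $E_k(x^k-x^{k-1})=0$, and $E_k\succeq0$ has relative size at most $\theta<1/26$. The case $E_k=0$ contains [11, Theorem 3.6].
2. For quadratic $f$ and constant $P_k$, which is the setting of the quasi-Newton algorithms in [11], we allow every $\theta<1/2$. The result is false for every $\theta>1/2$. Without the secant equation it is false for every $\theta>0$.
3. We deduce convergence on Problems 1 and 2 for L-BFGS with any memory and no stopping or damping, if $\frac23\bar M^{-1}\prec H_0\preceq\bar M^{-1}$. Any other $0\prec H_0\preceq\bar M^{-1}$ is covered if the $x$-step is repeated a sufficiently large fixed number of times.

The proof first shows that the perturbations are square summable, and then that they are summable. The second part uses finite dimension: long phases in which the step length hardly decreases must move in almost orthogonal directions.

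Section 2 constructs the matrices and states the algorithm. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes.

## 2 ADMM with the L-BFGS update for two convex problems

### 2.1 Construction of the matrices

In this section $f$ is a convex quadratic function. Let $M=\nabla^2f+\beta A^TA$, and choose $\delta\ge0$ such that $\bar M=M+\delta I\succ0$. For $s\ne0$ and $l=\bar Ms$, the BFGS update of $H$ is

$$
H_+=\Big(I-\frac{sl^T}{s^Tl}\Big)H\Big(I-\frac{ls^T}{s^Tl}\Big)+\frac{ss^T}{s^Tl}.\tag{2.1}
$$

Put $s_k=x^{k+1}-x^k$. If $s_{k-1}\ne0$, we obtain $H_k$ from $H_0$ by applying (2.1) along any finite list of nonzero earlier steps that ends with $s_{k-1}$. Otherwise we set $H_k=H_{k-1}$. This covers BFGS and L-BFGS [17] with fixed or varying memory.

### 2.2 The algorithm for Problems 1 and 2

**Algorithm 1.** Choose $(x^0,y^0,\lambda^0)$, $H_0\succ0$ and an integer $q\ge1$. For $k=0,1,\dots$:

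1. Form $H_k$ as in Section 2.1.
2. Starting from $x=x^k$, apply $x\leftarrow x-H_k\big(\nabla_xL_\beta(x,y^k,\lambda^k)+\delta(x-x^k)\big)$ exactly $q$ times. Call the result $x^{k+1}$.
3. Compute $y^{k+1}$ and $\lambda^{k+1}$ by (1.2).

Both problems take the form (1.1) with $f=0$ and $g(y)=\sum_if_i(y_i)$. For Problem 1 the constraints are $A_ix-y_i=0$. For Problem 2 they are $\sum_iA_ix_i=b$ and $x-y=0$; separate penalty parameters amount to a scaling of these rows. In both cases $B^TB\succ0$. With $q=1$ we obtain Algorithms 1 and 2 of [11] with updates that never stop ($\bar k=\infty$ there).

The next lemma uses the classical projection form of the update (see [6]). Preservation of $H\preceq\bar M^{-1}$ was shown in [12].

**Lemma 2.1.** *Suppose that $(1-\gamma)\bar M^{-1}\preceq H_0\preceq\bar M^{-1}$ with $0\le\gamma<1$. Then Algorithm 1 is (1.2) with $T_k=\delta I+E_k$, where*

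$$
0\preceq E_k\preceq\frac{\gamma^q}{1-\gamma^q}\bar M,\qquad E_ks_{k-1}=0\quad(k\ge1).
$$

*Proof.* Put $X=I-\bar M^{1/2}H\bar M^{1/2}$. Formula (2.1) reads $X_+=\Pi X\Pi$, where $\Pi$ is the orthogonal projection onto $(\bar M^{1/2}s)^\perp$. Hence $0\preceq X_k\preceq\gamma I$ and $X_k\bar M^{1/2}s_{k-1}=0$. Step 2 gives

$$
x^{k+1}=x^k-\bar M^{-1/2}(I-X_k^q)\bar M^{-1/2}\nabla_xL_\beta(x^k,y^k,\lambda^k).
$$

This is the $x$-step of (1.2) with $E_k=\bar M^{1/2}(I-X_k^q)^{-1}X_k^q\bar M^{1/2}$. ∎

## 3 Convergence of VMSP-ADMM under a secant condition

### 3.1 Preliminaries

We return to general $f$. Write $u=(x,y)$, $w=(u,\lambda)\in\mathbb R^n$ and $\mathcal Au=Ax+By$. Let $\Omega^*$ be the set of KKT points, that is, of $w$ with $\mathcal A^T\lambda\in\partial f(x)\times\partial g(y)$ and $\mathcal Au=b$.

Fix $\Sigma_f\succeq0$ such that $\langle\xi-\xi',x-x'\rangle\ge\|x-x'\|^2_{\Sigma_f}$ whenever $\xi\in\partial f(x)$ and $\xi'\in\partial f(x')$. Fix $\Sigma_g$ in the same way, and put $\Sigma=\operatorname{diag}(\Sigma_f,\Sigma_g)$. Both matrices may be zero.

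**Assumption 3.1.** $\Omega^*\ne\emptyset$ and $S+\Sigma_g+\beta B^TB\succ0$.

**Condition 3.2.** There is $\theta>0$ such that $T_k=P_k+E_k$ for all large $k$, where:

1. $P_k\succeq0$ and $\sum_k\|P_{k+1}-P_k\|<\infty$, and $P=\lim_kP_k$ satisfies $\bar M:=P+\Sigma_f+\beta A^TA\succ0$;
2. $0\preceq E_k\preceq\theta\bar M$ and $E_k(x^k-x^{k-1})=0$;
3. one of the following holds:
   - (a) $\theta<1/26$;
   - (b) $\theta<1/2$, $P_k\equiv P$, and $f$ is quadratic with $\nabla f(x)=\Sigma_fx+c_f$.

**Remark 3.3.** Under (1.3), the sequence $\{T_k\}$ is bounded, and the positive semidefinite matrices $(1+\gamma_k)T_k-T_{k+1}$ have summable traces. Hence $\sum_k\|T_{k+1}-T_k\|<\infty$. Since [11] also assumes $T+\Sigma_f+\beta A^TA\succ0$, its hypotheses imply ours with $E_k=0$.

Assumption 3.1 and Condition 3.2 are in force until the end of Section 3.2. By scaling the constraint and changing the variable $x$ linearly, we may assume $\beta=1$ and $\bar M=I$. All iteration indices are taken sufficiently large. The letters $C,c$ denote positive constants that do not depend on any index.

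Let $\Delta a^k=a^k-a^{k-1}$ denote the backward difference. Put

$$
z^k=\Delta w^k,\quad d^k=(d_x^k,d_y^k)=\Delta u^k,\quad p^k=\Delta d_x^k,\quad\rho^k=\mathcal Au^k-b=-\Delta\lambda^k,
$$

$$
D_k=\operatorname{diag}(P_{k-1},S+B^TB),\qquad G_k=\operatorname{diag}(D_k,I),\qquad\sigma_k=\|\Delta G_k\|.
$$

Then $\sum_k\sigma_k<\infty$, so $D_k\to D$ and $G_k\to G$ for some $D$ and $G$.

By the secant equation, $e^k:=E_{k-1}d_x^k=E_{k-1}p^k$. Therefore

$$
\|e^k\|\le\theta\min\{\|d_x^k\|,\|p^k\|\},\qquad\|e^k\|^2\le\theta\langle e^k,p^k\rangle,\qquad\langle e^k,d_x^k\rangle\ge0.\tag{3.1}
$$

The two definiteness assumptions and $\|Ax\|\le\|\mathcal Au\|+\|By\|$ give

$$
\|u\|^2\le C\big(\|u\|_{D_k}^2+\|u\|_\Sigma^2+\|\mathcal Au\|^2\big)\quad\text{for all }u,\tag{3.2}
$$

and the same holds with $D$. The optimality conditions of (1.2) are

$$
\zeta^k=(\xi^k,\eta^k):=\mathcal A^T(\lambda^k+Bd_y^k)-D_kd^k-(e^k,0)\in\partial f(x^k)\times\partial g(y^k).\tag{3.3}
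$$

In particular, $\eta^k=B^T\lambda^k-Sd_y^k$. For any two indices $k$ and $l$,

$$
\begin{aligned}
\|u^k-u^l\|_\Sigma^2\le\langle\zeta^k-\zeta^l,u^k-u^l\rangle={}&-\langle G_kz^k-G_lz^l,w^k-w^l\rangle\\
&+\langle B(d_y^k-d_y^l),\rho^k-\rho^l\rangle-\langle e^k-e^l,x^k-x^l\rangle.
\end{aligned}\tag{3.4}
$$

This remains true if $w^l$ is replaced by $w^*\in\Omega^*$, $\zeta^l$ by $\mathcal A^T\lambda^*$, and $z^l,e^l$ by zero.

### 3.2 Global convergence of VMSP-ADMM

We first bound all later steps in terms of the current one. For the classical ADMM, such a bound is the monotonicity property of He and Yuan [15]. Define

$$
\pi_k=\langle\Delta\zeta^k,d^k\rangle\ge\|d^k\|_\Sigma^2,\qquad\omega^k=\Delta(\rho^k-Bd_y^k),
$$

$$
\Gamma_k=\|\omega^k\|^2+\|p^k\|_{P_{k-1}}^2+\|\Delta d_y^k\|_S^2+2\pi_k .
$$

Since $\mathcal Ad^k=\Delta\rho^k$, we have

$$
Ap^k=\omega^k-\Delta\rho^{k-1}.\tag{3.5}
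$$

In the next three lemmas, $t<N$ and $\Phi=\sum_{k=t+1}^N\|p^k\|^2$. The symbol $o(1)$ refers to $t\to\infty$, uniformly in $N$.

**Lemma 3.4.** *We have $\|z^k\|\le C\|z^{k-1}\|$, and*

$$
\max_{t\le k\le N}\|z^k\|^2\le C(\|z^t\|^2+\Phi),\qquad\sum_{k=t+1}^N\Gamma_k\le C\|z^t\|^2+(2\theta+o(1))\Phi.\tag{3.6}
$$

*Proof.* Take $l=k-1$ in the equality in (3.4) and complete squares:

$$
\|z^k\|_{G_k}^2-\|z^{k-1}\|_{G_{k-1}}^2+\Gamma_k=\langle(\Delta G_k)z^{k-1},z^{k-1}-2z^k\rangle-2\langle\Delta e^k,d_x^k\rangle.\tag{3.7}
$$

Applying (3.2) to $d^k$ gives

$$
\|z^k\|^2\le C\big(\|z^k\|_{G_k}^2+\|z^{k-1}\|_{G_{k-1}}^2+\Gamma_k\big).\tag{3.8}
$$

By (3.1), the right side of (3.7) is at most $C\|z^{k-1}\|(\|z^{k-1}\|+\|z^k\|)$. With (3.8), this proves the first claim.

For $t<l\le N$, summation by parts and (3.1) give

$$
-\sum_{k=t+1}^l\langle\Delta e^k,d_x^k\rangle=-\langle e^l,d_x^l\rangle+\langle e^t,d_x^{t+1}\rangle+\sum_{k=t+2}^l\langle e^{k-1},p^k\rangle\le C\|z^t\|^2+\theta\Phi.
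$$

Summing (3.7), we obtain

$$
\|z^l\|_{G_l}^2+\sum_{k=t+1}^l\Gamma_k\le C\|z^t\|^2+2\theta\Phi+o(1)\max_{t\le k\le N}\|z^k\|^2 .
$$

Insert this in (3.8), maximize over $l$, and absorb the last term. This gives the first inequality in (3.6), and the second follows with $l=N$. ∎

**Lemma 3.5.** *In case (a) of Condition 3.2, $\Phi\le C\|z^t\|^2$.*

*Proof.* We have $\lambda^k+Bd_y^k=\lambda^{k-1}-(\rho^k-Bd_y^k)$. Thus (3.3) and (3.5) give

$$
\Delta^2\xi^k=A^TAp^k-A^T(2\omega^k-\omega^{k-1})-\Delta^2(P_{k-1}d_x^k)-\Delta^2e^k .
$$

By monotonicity of $\partial f$ and $\partial g$,

$$
\langle\Delta^2\xi^k,p^k\rangle=2\langle\Delta\xi^k,d_x^k\rangle+2\langle\Delta\xi^{k-1},d_x^{k-1}\rangle-\langle\xi^k-\xi^{k-2},x^k-x^{k-2}\rangle\le2\pi_k+2\pi_{k-1}.
$$

Moreover, $\Delta(P_{k-1}d_x^k)=Pp^k+r^k$ with $\|r^k\|\le o(1)\|p^k\|+\sigma_k\|z^{k-1}\|$.

Below, unmarked sums run over $t<k\le N$. By (3.6), $\sum\|r^k\|^2\le o(1)(\|z^t\|^2+\Phi)$. Put $a^2=\sum\|Ap^k\|^2$. Combine the two displays and sum over $t+3\le k\le N$. The two missing terms of $a^2$ are $O(\|z^t\|^2)$ by Lemma 3.4. The Cauchy–Schwarz inequality yields

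$$
a^2\le4\sum\pi_k+3a\Big(\sum\|\omega^k\|^2\Big)^{1/2}+2\sum\|p^k\|_P^2+(4\theta+o(1))\Phi+C\|z^t\|^2 .
$$

The second term is at most $\frac12a^2+\frac92\sum\|\omega^k\|^2$. Also $\sum\|p^k\|_{\Sigma_f}^2\le4\sum\pi_k+C\|z^t\|^2$. Since $A^TA+P+\Sigma_f=I$,

$$
\begin{aligned}
\Phi&\le12\sum\pi_k+9\sum\|\omega^k\|^2+5\sum\|p^k\|_P^2+(8\theta+o(1))\Phi+C\|z^t\|^2\\
&\le9\sum\Gamma_k+(8\theta+o(1))\Phi+C\|z^t\|^2\\
&\le(26\theta+o(1))\Phi+C\|z^t\|^2 .
\end{aligned}
$$

The claim follows from $26\theta<1$. ∎

To reach the constant $1/2$ we use cyclic monotonicity at three consecutive iterates. This is an instance of the multiplier technique of Zames and Falb [19], which Lessard et al. [16] applied to optimization algorithms.

**Lemma 3.6.** *In case (b) of Condition 3.2, $\Phi\le C\|z^t\|^2$.*

*Proof.* By Lemma 3.4 we may assume $N>t+4$. Put $\nu^t=-\Sigma_f^{1/2}x^t$ and $\nu^k=\frac12(\nu^{k-1}-\Sigma_f^{1/2}x^k)$ for $k>t$. Define

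$$
\tilde A=\begin{pmatrix}A\\P^{1/2}\\\Sigma_f^{1/2}\end{pmatrix},\qquad
\tilde\lambda^k=\begin{pmatrix}\lambda^k\\0\\\nu^k\end{pmatrix},\qquad
\tilde y^k=\begin{pmatrix}By^k-b\\-P^{1/2}x^k\\\nu^k\end{pmatrix}.
$$

Then $\tilde A^T\tilde A=I$, and for $k>t$,

$$
\Delta\tilde\lambda^k=-\tilde Ax^k-\tilde y^k,\qquad\tilde A^T(\tilde\lambda^k+\Delta\tilde y^k)=c_f+e^k.\tag{3.9}
$$

Write $\Lambda^k=\Delta\tilde\lambda^k$, $Y^k=\Delta\tilde y^k$ and $v^k=\tilde A^TY^k$. For $t<k\le t+4$, these vectors and $e^k$ are $O(\|z^t\|)$ by Lemma 3.4. From (3.9),

$$
\tilde A^T\Lambda^k=\Delta(e^k-v^k)\ \ (k\ge t+2),\qquad p^k=-\Delta v^k-\Delta^3(e^k-v^k)\ \ (k\ge t+4).\tag{3.10}
$$

For two sequences $a,a'$, let

$$
[a,a']=2\sum_{k=t+2}^N\langle a^k,a'^k\rangle+\sum_{k=t+2}^{N-1}\langle a^k,a'^{k+1}\rangle .
$$

The identities $2\langle a^k,\Delta a^k\rangle=\Delta\|a^k\|^2+\|\Delta a^k\|^2$ and $2\langle a^{k-1},\Delta a^k\rangle=\Delta\|a^k\|^2-\|\Delta a^k\|^2$, with the Cauchy–Schwarz inequality, give

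$$
[a,a]\ge0,\qquad[\Delta a,a]\ge-\tfrac32\|a^{t+1}\|^2,\qquad[a,\Delta a]\ge-\|a^{t+1}\|^2-\tfrac12\|a^{t+2}\|^2.\tag{3.11}
$$

Adding the subgradient inequalities for $g$ along the cycle $y^{k-1},y^{k+1},y^k$ gives

$$
\langle\Delta\eta^k,d_y^k\rangle+\langle\Delta\eta^{k+1},d_y^{k+1}\rangle+\langle\Delta\eta^k,d_y^{k+1}\rangle\ge0 .
$$

Together with monotonicity, this shows $[\Delta\eta,d_y]\ge0$. Hence

$$
[\Lambda,Y]=[\Delta\eta,d_y]+[S\Delta d_y,d_y]+[\Delta\nu,\Delta\nu]\ge-C\|z^t\|^2 .
$$

By (3.9), the components orthogonal to the range of $\tilde A$ satisfy $Y_\perp=-\Delta\Lambda_\perp$. By (3.11) they contribute at most $C\|z^t\|^2$ to $[\Lambda,Y]$. Therefore

$$
[\Delta(e-v),v]\ge-C\|z^t\|^2.\tag{3.12}
$$

For the rest of this proof, set $e^k=v^k=0$ outside $t<k\le N$, put $h^k=\Delta v^k$, and sum over all integers. Summation by parts in (3.12) gives

$$
\sum\Big(\tfrac32\|h^k\|^2+\langle h^k,h^{k+1}\rangle+\langle e^k,2h^{k+1}+h^{k+2}\rangle\Big)\le C\|z^t\|^2.\tag{3.13}
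$$

The middle inequality of (3.1) and (3.10) give

$$
\sum\Big(\theta^{-1}\|e^k\|^2+\langle e^k,\Delta^3e^k\rangle+\langle e^k,2h^{k-1}-h^{k-2}\rangle\Big)\le C\|z^t\|^2.\tag{3.14}
$$

The truncation costs $O(\|z^t\|^2)$ near $t$. It costs nothing near $N$, because (3.10) uses only backward differences and the second sum in $[\cdot,\cdot]$ ends at $N-1$.

Add (3.13) and (3.14) and apply Parseval's identity. Let $\hat e,\hat h$ be the Fourier transforms at frequency $\varphi$, and let $s=\cos\varphi$. The left side is at least $(\theta^{-1}-2)\sum\|e^k\|^2$ plus the mean over $\varphi$ of

$$
(\tfrac32+s)\|\hat h\|^2-|4s(1+\mathrm i\sin\varphi)|\,\|\hat h\|\|\hat e\|+2s^2(3-2s)\|\hat e\|^2 .
$$

This form is nonnegative, since

$$
4(\tfrac32+s)\cdot2s^2(3-2s)-16s^2(2-s^2)=4s^2\ge0 .
$$

As $\theta<1/2$, we obtain $\sum\|e^k\|^2\le C\|z^t\|^2$. The first two terms of (3.13) sum to at least $\frac12\sum\|h^k\|^2$, so also $\sum\|h^k\|^2\le C\|z^t\|^2$. Now (3.10) bounds $\Phi$. ∎

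**Lemma 3.7.** *For all large $t$,*

$$
\sup_{k\ge t}\|z^k\|^2+\sum_{k\ge t}\big(\|\Delta z^{k+1}\|^2+\|e^k\|^2+\|d^k\|_\Sigma^2\big)\le C\|z^t\|^2.\tag{3.15}
$$

*Proof.* Lemmas 3.4–3.6 and (3.1) bound the supremum and the sums of $\Gamma_k$, $\|p^k\|^2$, $\|e^k\|^2$ and $\|d^k\|_\Sigma^2$. Equation (3.5) then bounds the sum of $\|\Delta\rho^k\|^2$. Finally,

$$
B\Delta d_y^k=\Delta\rho^k-\omega^k,\qquad\|\Delta d_y^k\|_S^2\le\Gamma_k,\qquad\|\Delta d_y^k\|_{\Sigma_g}^2\le2\|d^k\|_\Sigma^2+2\|d^{k-1}\|_\Sigma^2,
$$

so Assumption 3.1 bounds the sum of $\|\Delta d_y^k\|^2$. ∎

Fix a large $K$. If $z^t=0$ for some $t\ge K$, the sequence is eventually constant by (3.15). We exclude this trivial case and divide the iterations into phases according to their step length. Put

$$
\varepsilon_j=2^{-j}\|z^K\|,\qquad t_j=\inf\{k\ge K:\|z^k\|\le\varepsilon_j\},\qquad I_j=\{k:t_j\le k<t_{j+1}\},
$$

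$$
N_j=|I_j|,\qquad R_j=\varepsilon_j\sqrt{N_j},\qquad Q_j=1+\sum_{i=0}^jR_i,\qquad Q_{-1}=1 .
$$

A phase $I_j$ may be empty. By (3.15) and the Cauchy–Schwarz inequality,

$$
\tfrac12\varepsilon_j<\|z^k\|\le C\varepsilon_j\quad(k\in I_j),\qquad\sum_{k\in I_j}\big(\|e^k\|+\|\Delta z^{k+1}\|\big)\le CR_j.\tag{3.16}
$$

Our aim is to prove $\sum_jR_j<\infty$. For a fixed $w^*\in\Omega^*$, define

$$
W_k=\|z^k\|_{G_k}^2+2\|u^k-u^*\|_\Sigma^2,\qquad Z_k=\|w^k-w^*\|_{G_k}^2+\|d_y^k\|_S^2+\tfrac12W_k .
$$

**Lemma 3.8.** *For $k\ge t$,*

$$
c\|w^k-w^*\|\le\sqrt{Z_k}\le C\Big(\sqrt{Z_t}+\sum_{l=t+1}^k\|e^l\|\Big).\tag{3.17}
$$

*Every phase is finite, so $z^k\to0$. Moreover, $Q_j\le CQ_{j-1}$, and $\|w^k-w^*\|\le CQ_j$ for $K-1\le k<t_{j+1}$.*

*Proof.* By (3.2), $\|w^k-w^*\|^2\le CZ_k$ and $\|z^k\|^2\le C(W_k+W_{k-1})$. As in [7, 11], the inequality $\langle\Delta\eta^k,d_y^k\rangle\ge0$ gives

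$$
2\langle Bd_y^k,\rho^k\rangle\le\|d_y^{k-1}\|_S^2-\|d_y^k\|_S^2 .
$$

Insert this in (3.4), taken with $w^*$:

$$
Z_k+\tfrac12(W_k+W_{k-1})\le Z_{k-1}+\sigma_k\|w^{k-1}-w^*\|^2+2\|e^k\|\|x^k-x^*\| .
$$

Thus

$$
Z_k+c\|z^k\|^2\le(1+C\sigma_k)Z_{k-1}+C\|e^k\|\sqrt{Z_k}.\tag{3.18}
$$

It follows that $\sqrt{Z_k}\le(1+C\sigma_k)\sqrt{Z_{k-1}}+C\|e^k\|$, which proves (3.17).

Suppose $t_j<\infty$ and $k\in I_j$. Substitute the last bound in (3.18), and use Young's inequality and $\|z^k\|>\varepsilon_j/2$:

$$
(Z_k+\varepsilon_j^2)+c\varepsilon_j^2\le\Big(1+C\sigma_k+C\frac{\|e^k\|^2}{\varepsilon_j^2}\Big)(Z_{k-1}+\varepsilon_j^2).
$$

By (3.15), the product of these factors over $I_j$ is bounded independently of $j$. Hence $N_j\varepsilon_j^2\le C(Z_{t_j-1}+\varepsilon_j^2)$, and by induction all phases are finite.

By (3.16) and (3.17), $\sqrt{Z_k}\le CQ_j$ for $K-1\le k<t_{j+1}$. In particular $\sqrt{Z_{t_j-1}}\le CQ_{j-1}$, and therefore $R_j\le CQ_{j-1}$. ∎

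We write $\mathbb E$ for a uniform average over the indicated indices, and put $\bar\sigma_i=\sum_{k\ge t_i}\sigma_k$. The next lemma shows that steps from two long, well separated phases are almost orthogonal.

**Lemma 3.9.** *Let $i<j$, with $I_i$ and $I_j$ nonempty. Then*

$$
\mathbb E_{k\in I_i,\,l\in I_j}\frac{|\langle Gz^k,z^l\rangle|}{\varepsilon_i\varepsilon_j}\le C\big(\sqrt{\alpha_{ij}}+N_j^{-1/2}+\bar\sigma_i\big),\qquad\alpha_{ij}:=\frac{Q_j}{R_j}\Big(2^{i-j}+\frac{2^{-i}Q_j}{R_i^2}\Big).
$$

*Proof.* Fix $l\in I_j$, and put $\Xi_k=\langle G_kz^k,w^k-w^l\rangle$ for $k\in I_i$. By (3.4), (3.16) and Lemma 3.8,

$$
\Xi_k\le U_k:=C\big(\varepsilon_i^2+(\varepsilon_j+\|e^k\|)Q_j\big).
$$

On the other hand,

$$
2\Xi_k\ge\|w^k-w^l\|_{G_k}^2-\|w^{k-1}-w^l\|_{G_{k-1}}^2-C\sigma_kQ_j^2,
$$

so $\mathbb E_k\Xi_k\ge-CQ_j^2/N_i$. We have $|\Xi_k|\le2U_k-\Xi_k$, $\mathbb E_k\|e^k\|\le C\varepsilon_i/\sqrt{N_i}$ and $\varepsilon_i\le Q_j/\sqrt{N_i}$. Consequently,

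$$
\mathbb E_k|\Xi_k|\le C\big(\varepsilon_jQ_j+Q_j^2/N_i\big).
$$

Define the seminorm $|a|_i=\varepsilon_i^{-1}\mathbb E_{k\in I_i}|\langle G_kz^k,a\rangle|$. It satisfies $|a|_i\le C\|a\|$. Applying the last bound at two indices $l,l'\in I_j$ gives

$$
|w^l-w^{l'}|_i\le C\alpha_{ij}R_j.\tag{3.19}
$$

If $r\ge1$ is an integer and $l,l+r\in I_j$, then

$$
\Big\|z^l-\frac{w^{l+r}-w^l}{r}\Big\|\le\sum_{k=l+1}^{l+r}\|\Delta z^k\| .
$$

Average over $l\in I_j$, using (3.16) and (3.19). For the at most $r$ indices with $l+r\notin I_j$, use $|z^l|_i\le C\varepsilon_j$. We obtain

$$
\varepsilon_j^{-1}\mathbb E_l|z^l|_i\le C\Big(\frac{\alpha_{ij}\sqrt{N_j}}r+\frac r{\sqrt{N_j}}\Big).
$$

Choose $r=\lceil\sqrt{\alpha_{ij}N_j}\,\rceil$. Replacing $G_k$ by $G$ adds at most $C\bar\sigma_i$. ∎

Finite dimension enters in the following lemma, much as it does in length bounds for self-contracted curves [4], although the argument is different.

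**Lemma 3.10.** $\sum_jR_j<\infty$.

*Proof.* We first claim that, for some $\epsilon>0$, there is no set of $n+1$ nonempty phases satisfying

$$
N_j^{-1/2}\le\epsilon,\qquad\bar\sigma_j\le\epsilon,\qquad\alpha_{ij}\le\epsilon\quad(i<j)\tag{3.20}
$$

for all indices in the set.

Suppose such a set is given. By (3.2),

$$
\|z^k\|^2\le C\big(\|z^k\|_G^2+\|d^k\|_\Sigma^2+\|\Delta\rho^k\|^2\big).
$$

By (3.15) and (3.16), there is thus $c_0>0$ such that $\|z^k\|_G\ge c_0\varepsilon_j$ for all but at most $C$ indices $k\in I_j$.

Choose one index $k_j$ from each of the $n+1$ phases, independently and uniformly. Form the Gram matrix of the vectors $G^{1/2}z^{k_j}/\varepsilon_j$. By Lemma 3.9 and Markov's inequality, with probability at least $1-C\sqrt\epsilon$ its diagonal entries are at least $c_0^2$ and its other entries have modulus less than $c_0^2/n$. Such a matrix is nonsingular, which is impossible for $n+1$ vectors in $\mathbb R^n$. The claim therefore holds for small $\epsilon$.

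Now suppose $Q_j\to\infty$. For large $J$, let $j_0$ be the least index with $Q_{j_0}\ge\sqrt{Q_J}$. Then $j_0\to\infty$ as $J\to\infty$, so we may assume $\bar\sigma_{j_0}\le\epsilon$. Put $\tau_j=R_j/Q_j\in[0,1)$. If $j_0\le i<j\le J$ and $\tau_i,\tau_j\ge\tau>0$, then $Q_j\le Q_i^2$, and hence

$$
\alpha_{ij}\le2^{i-j}\tau^{-1}+2^{-i}\tau^{-3}.
$$

Also $N_j^{-1/2}=\varepsilon_j/R_j\le C2^{-j}\tau^{-1}$ whenever $\tau_j\ge\tau$. Thus (3.20) holds for any set of such indices that are at least $\ell$ and pairwise at least $\ell$ apart, where $\ell=\lceil C\log(2/\tau)\rceil$. By the claim,

$$
\#\{j\in[j_0,J]:\tau_j\ge\tau\}\le(n+1)\ell .
$$

Integration over $\tau\in(0,1)$ gives $\sum_{j=j_0}^J\tau_j\le C$. But $Q_j\le CQ_{j-1}$ implies $\log(Q_j/Q_{j-1})\le R_j/Q_{j-1}\le C\tau_j$. Therefore

$$
\tfrac12\log Q_J\le\log(Q_J/Q_{j_0-1})\le C,
$$

a contradiction. ∎

We can now prove the main result.

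**Theorem 3.11.** *Let $\{w^k\}$ be generated by (1.2), and suppose that Assumption 3.1 and Condition 3.2 hold. Then $\{w^k\}$ converges to a point of $\Omega^*$. Moreover,*

$$
\sum_{k\ge1}\|w^{k+1}-2w^k+w^{k-1}\|<\infty,\qquad\sum_{k\ge1}\frac{\|w^k-w^{k-1}\|}{\sqrt k}<\infty,\tag{3.21}
$$

*and*

$$
\|Ax^k+By^k-b\|+\operatorname{dist}\big(A^T\lambda^k,\partial f(x^k)\big)+\operatorname{dist}\big(B^T\lambda^k,\partial g(y^k)\big)=o(k^{-1/2}).\tag{3.22}
$$

*Proof.* By (3.1) and (3.3), the left side of (3.22) is at most $C\|z^k\|$. This settles the case of an eventually constant sequence.

Otherwise, Lemma 3.10 and (3.16) give $\sum_k(\|e^k\|+\|\Delta z^k\|)<\infty$. Since $\sum_{k\in I_j}k^{-1/2}\le2\sqrt{N_j}$, they also give the second sum in (3.21). By (3.15),

$$
\sqrt k\,\|z^k\|\le C\sum_{k/2\le l\le k}\frac{\|z^l\|}{\sqrt l}\to0,
$$

which proves (3.22).

By (3.17), $\{w^k\}$ is bounded. Every cluster point lies in $\Omega^*$, because the graphs of $\partial f$ and $\partial g$ are closed. Take a cluster point as $w^*$ in the definition of $Z_k$. Then $Z_t\to0$ along a subsequence, and (3.17) with $\sum_k\|e^k\|<\infty$ yields $w^k\to w^*$. ∎

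The rate (3.22) is the one known for the classical ADMM [5].

### 3.3 Global convergence of Algorithm 1

**Theorem 3.12.** *Let $f$ be a convex quadratic function, let $\bar M=M+\delta I\succ0$, and suppose that Assumption 3.1 holds. Suppose also that*

$$
(1-\gamma)\bar M^{-1}\preceq H_0\preceq\bar M^{-1},\qquad\gamma\ge0,\quad\gamma^q<\tfrac13 .
$$

*Then, for any choice of memory, the sequence generated by Algorithm 1 satisfies all conclusions of Theorem 3.11.*

*In particular, Algorithms 1 and 2 of [11], with BFGS or L-BFGS and $\bar k=\infty$, converge whenever a KKT point exists and $\frac23\bar M^{-1}\prec H_0\preceq\bar M^{-1}$.*

*Proof.* We have $\gamma^q/(1-\gamma^q)<1/2$. By Lemma 2.1, case (b) of Condition 3.2 holds with $P=\delta I$ and $\Sigma_f=\nabla^2f$. For Problems 1 and 2, the definiteness requirement in Assumption 3.1 follows from $B^TB\succ0$. ∎

**Remark 3.13.** For $H_0=(\lambda_{\max}(M)+\delta)^{-1}I$ and $q=1$, the hypothesis reads $\delta>2\lambda_{\max}(M)-3\lambda_{\min}(M)$. With a small shift and an ill-conditioned $M$, the theorem therefore needs either a better $H_0$ or several inner steps. For $0<\gamma<1$, any fixed $q>\log3/\log(1/\gamma)$ suffices, whatever the function $g$.

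## 4 Examples on the sharpness of the conditions

The examples are instances of Problem 1 with $f=0$, $B=-I$, $b=0$, $\beta=1$, $S=0$, $P_k=0$ and $\bar M=A^TA=I$. In each of them, the origin is the only KKT point.

**Theorem 4.1.**

1. *For every $\theta>0$, there are such an instance and matrices $0\preceq T_k\preceq\theta I$ for which (1.2) has a nonconvergent sequence.*
2. *For every $\theta>1/2$, this can occur with $T_k(x^k-x^{k-1})=0$ for all $k\ge1$.*
3. *For every $\kappa>2$, there is such an instance on which Algorithm 1, with memory one, $q=1$, $\delta=0$ and $H_0=\kappa^{-1}I$, diverges geometrically from some initial point.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For real $\mu>0$, let $x\in\mathbb C$, $y\in\mathbb C^2$ and $Ax=(x,0)$, and let $g$ be the indicator function of $\{y_2=\mu y_1\}$. With $e^k=T_{k-1}d_x^k$, iteration (1.2) is equivalent to

$$
\lambda_1^k-\Delta y_1^k=e^k,\qquad y_2^k=\mu y_1^k,\qquad\lambda_1^k+\mu\lambda_2^k=0,\qquad\Delta\lambda^k=y^k-(x^k,0).\tag{4.1}
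$$

Let $\chi\in\mathbb C\setminus\{0,1\}$ and $a=1-\chi^{-1}$. Then

$$
x^k=(1+\mu^2)\chi^k,\qquad y^k=(1,\mu)\chi^k,\qquad\lambda^k=(-\mu^2,\mu)\chi^k/a\tag{4.2}
$$

solves (4.1) with $e^k=\tau d_x^k$, where

$$
\tau=-\frac{\mu^2+a^2}{(1+\mu^2)a^2}.\tag{4.3}
$$

In parts 1 and 2 we realize a prescribed $e^k$ with $\langle e^k,d_x^k\rangle>0$ by the real rank-one matrix

$$
T_{k-1}=\frac{e^k(e^k)^T}{\langle e^k,d_x^k\rangle},\qquad\|T_{k-1}\|=\frac{\|e^k\|^2}{\langle e^k,d_x^k\rangle}.\tag{4.4}
$$

*Part 1.* Take $\chi=\exp(\mathrm i\varphi)$ and $\mu^2=(1+\epsilon)|a|^2$ with $\epsilon>0$. As $\varphi\downarrow0$,

$$
\tau=\frac{(1+\epsilon)\chi-1}{1+\mu^2}\to\epsilon .
$$

The norm in (4.4) is $|\tau|^2/\operatorname{Re}\tau$, which also tends to $\epsilon$. The sequence (4.2) does not converge, so it suffices to take $\epsilon<\theta$ and $\varphi$ small.

*Part 2.* Add a second block with $x',y'\in\mathbb C$, constraint $x'=y'$, and the indicator function of $\{0\}$ as objective. Its equations are $y'^k=0$, $\lambda'^k=e'^k$ and $\Delta\lambda'^k=-x'^k$. They have the solution $x'^k=\mathrm i^k/\sqrt2$, for which

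$$
|d_x'^k|=1,\qquad e'^k=\tfrac{\mathrm i}2d_x'^k,\qquad\langle e'^k,d_x'^k\rangle=0,\qquad\langle e'^k,d_x'^{k-1}\rangle=-\tfrac12 .
$$

Scale the solution of part 1 so that $|d_x^k|^2\operatorname{Re}(\tau\chi)=\frac12$. For the two blocks together, we then have $\langle e^k,d_x^{k-1}\rangle=0$. Hence the matrix (4.4) on $\mathbb R^4$ satisfies the secant equation. Its norm is independent of $k$ and tends to

$$
\frac{1/4+\epsilon/2}{1/2}=\frac12+\epsilon
$$

as $\varphi\downarrow0$. Take $\epsilon<\theta-\frac12$ and $\varphi$ small.

*Part 3.* Use only the first block, and put $\theta=\kappa-1>1$. Memory one gives $T_0=\theta I$ and $T_k=\theta\Pi_k$ for $k\ge1$, where $\Pi_k$ projects onto $(d_x^k)^\perp$. Along a geometric sequence with ratio $\chi=\exp(\alpha\varphi^2+\mathrm i\varphi)$, we therefore have

$$
e^k=\tau d_x^k\quad(k\ge2),\qquad\tau=\mathrm i\theta\sin\varphi\,\exp(-\mathrm i\varphi).
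$$

Equation (4.3) requires

$$
\mu^2=-\frac{a^2(1+\tau)}{1+\tau a^2}=\varphi^2\big(1+\mathrm i(\theta-1-2\alpha)\varphi+O(\varphi^2)\big),
$$

where the expansion is uniform for $\alpha\in[0,\theta]$. For small $\varphi>0$, the right side has positive real part. Its imaginary part is positive at $\alpha=0$ and negative at $\alpha=\theta$. It is thus real and positive for some $\alpha\in(0,\theta)$, and this defines $\mu$.

Then (4.2) satisfies the iteration for $k\ge2$, with $|\chi|>1$. The coordinate $y_1^0$ occurs only in the first equation of (4.1) for $k=1$. Change it so that this equation holds with $e^1=\theta d_x^1$. The resulting initial point generates the divergent sequence. ∎

## 5 Conclusions

In finite dimension, VMSP-ADMM tolerates nonvanishing changes of its proximal matrix, provided that they satisfy a secant equation and have limited relative size. For a quadratic $x$-subproblem with a constant unperturbed matrix, the threshold for this size is exactly $1/2$. This yields convergence of the L-BFGS algorithms of Gu and Yamashita for any memory, without stopping the updates, when a KKT point exists and $\frac23\bar M^{-1}\prec H_0\preceq\bar M^{-1}$.

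We have not settled the endpoint $\theta=1/2$, and we do not claim that $1/26$ is optimal for general $f$. For L-BFGS itself with $q=1$, the supremum of the $\kappa$ for which $\kappa^{-1}\bar M^{-1}\preceq H_0\preceq\bar M^{-1}$ guarantees convergence for every memory lies in $[3/2,2]$. Its exact value remains open.

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001).

[2] S. Banert, R. I. Boţ and E. R. Csetnek, Fixing and extending some recent results on the ADMM algorithm, arXiv:1612.05057.

[3] P. L. Combettes and B. C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Anal.* 78 (2013).

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015).

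[5] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[6] J. E. Dennis and J. J. Moré, Quasi-Newton methods, motivation and theory, *SIAM Rev.* 19 (1977).

[7] M. Fazel, T. K. Pong, D. Sun and P. Tseng, Hankel matrix rank minimization with applications to system identification and realization, *SIAM J. Matrix Anal. Appl.* 34 (2013).

[8] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Comput. Math. Appl.* 2 (1976).

[9] R. Glowinski and A. Marrocco, Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires, *RAIRO Anal. Numér.* 9 (1975).

[10] M. L. N. Gonçalves, J. G. Melo and M. Marques Alves, Pointwise and ergodic convergence rates of a variable metric proximal ADMM, arXiv:1702.06626.

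[11] Y. Gu and N. Yamashita, Alternating direction methods of multipliers with the BFGS update for convex optimization problems, preprint, September 28, 2018.

[12] Y. Gu and N. Yamashita, An alternating direction method of multipliers with the BFGS update for structured convex quadratic optimization, arXiv:1903.02270.

[13] Y. Gu and N. Yamashita, Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization, arXiv:1906.12112.

[14] B. He, L.-Z. Liao, D. Han and H. Yang, A new inexact alternating directions method for monotone variational inequalities, *Math. Program.* 92 (2002).

[15] B. He and X. Yuan, On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers, *Numer. Math.* 130 (2015).

[16] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

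[17] J. Nocedal, Updating quasi-Newton matrices with limited storage, *Math. Comp.* 35 (1980).

[18] Y. Suzuki and S. Ono, Learning variable metrics for convergent proximal splitting algorithms, arXiv:2610.22204.

[19] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
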